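\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newcommand{\1}{{\bf 1}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cp}{\mathcal P}
\newcommand{\ck}{\mathcal K}
\newcommand{\cm}{\mathcal M}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Peeling under an unknown noise law]{Critical constants and optimality of a peeling algorithm for sparse denoising under an unknown noise law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
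A vector of $N$ wavelet coefficients, at most $s$ of which are nonzero, is observed in i.i.d.\ noise with a positive, symmetric and unimodal density $p$. Neither $p$ nor $s\in[\log\log N,\,N/\log^2N]$ is known, and a procedure is compared, law by law, with the minimax risk for known $p$ and $s$. Say that the noise has index at least $\al$ if $t^{\al+1}p(t)$ is eventually nonincreasing. For index $a>2$, we show that a variant of the peeling algorithm has critical constant $\sqrt{a/(a-2)}$, and that it is uniformly best when tuned just above this value. Namely, among all procedures which attain the minimax rate for each noise of index at least $a$, it has the smallest worst-case asymptotic risk ratio over the noises of index at least $\al$, simultaneously for all $\al\in[a,\infty]$. The optimal ratio is the root of an explicit equation. It equals $1/(2a^{-1/(a-1)}-1)$ for $\al=a$, and $a/(a-2)$ for $\al=\infty$, a class which contains all generalized Gaussian laws.
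\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Wavelet denoising rests on the fact that many signals have only a few significant wavelet coefficients, whereas the noise affects all of them. In the wavelet domain, one observes
\begin{equation}\label{eq:model}
z(q)=x(q)+\xi(q),\qquad 1\le q\le N,
\end{equation}
where $\xi$ is the noise and the signal $x$ belongs to the set $\Theta_s$ of vectors with at most $s$ nonzero entries. The standard estimator is thresholding \cite{DJ}, for instance soft thresholding $\eta_T(t)=\operatorname{sgn}(t)(|t|-T)_+$ applied to each coefficient. A good level $T$ depends both on $s$ and on the tail of the noise, and in practice neither is known.

\smallskip

The \emph{peeling} algorithm \cite{CW,HP,RHLW,RHLW2} was designed to read this level from the data (see also \cite{AFS}). Let $n_j$ be the residual obtained by setting to zero the $j$ largest coefficients of $z$ in absolute value, so that $n_0=z$. Write $\|\cdot\|$ for the Euclidean norm. Given a constant $F$, the algorithm amounts to stopping at the first $j$ such that $\|n_j\|_\infty<F\|n_j\|/\sqrt N$, and returning $z-n_j$. Lacaux, Muller, Ranta and Tindel \cite{LMRT} analyzed it for generalized Gaussian coefficients, whose density is proportional to $e^{-|\beta t|^u}$. They found a critical constant, depending on $u$, below which the threshold collapses. In their simulations peeling behaves well for very different shapes of noise, and they ask what happens when the distribution is not known.

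\smallskip

This raises a question about denoising in general. How close can a procedure come to the best possible risk when it does not know the noise law, and can peeling achieve this? The classical rule with a fixed $F$ cannot. On pure noise its thresholds stay bounded, so it keeps a positive fraction of the coefficients and its squared error is of order $N$. We therefore use the same residuals and the same two statistics $\|n_j\|$ and $\|n_j\|_\infty$, but combine them differently. Fix $F>1$ and let $k=\lceil N/\log N\rceil$.
\begin{enumerate}
\item Peel off the coefficients one at a time and compute, for $0\le j<k$,
\[
B_j=\|n_j\|^2+j\,F^2\,\|n_j\|_\infty^2 .
\]
\item Estimate the energy of the noise by $B_*=\min_{0\le j<k}B_j$.
\item Return $\hat x=\eta_{\hat T}(z)$, where $\hat T\in[0,\|z\|_\infty]$ is the solution of
\begin{equation}\label{eq:That}
A(\hat T)=B_*,\qquad A(T):=\|z-\eta_T(z)\|^2=\sum_{q\le N}\min(z(q)^2,T^2).
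\end{equation}
\end{enumerate}
On $[0,\|z\|_\infty]$ the function $A$ increases continuously from $0$ to $B_0$, so $\hat T$ is well defined. The algorithm is scale equivariant and its cost is that of sorting.

\smallskip

Our assumption on the noise is nonparametric.

\begin{hypothesis}\label{hyp}
The variables $\xi(q)$ are i.i.d. Their law $P$ has a density $p$ which is even, positive, and nonincreasing on $\R_+$. For some $\al>2$, the function $t\mapsto t^{\al+1}p(t)$ is nonincreasing for $t$ large enough.
\end{hypothesis}

We call $\cp_\al$ the set of these laws for a given $\al$. The classes $\cp_\al$ decrease with $\al$, and we set $\cp_\infty=\bigcap_\al\cp_\al$. A Student law with $d$ degrees of freedom belongs to $\cp_\al$ when $2<\al<d$. The class $\cp_\infty$ contains the generalized Gaussian laws of every shape $u>0$, and all laws with an even, positive, log-concave density.

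A statistician who knows $s$ and $P$ faces the minimax risk
\[
R_N(s,P)=\inf_{\tilde x}\sup_{x\in\Theta_s}\E_{x,P}\|\tilde x-x\|^2 ,
\]
where the infimum is over all measurable functions of $z$. Set $\ell_N=\lceil\log\log N\rceil$, and let $I_N$ be the set of integers in $[\ell_N,\,N/\log^2N]$. A \emph{procedure} is a sequence of estimators $\tilde x=(\tilde x_N)$ which depend on $z$ only. We measure its quality under the law $P$ by
\begin{equation}\label{eq:K}
\ck(\tilde x,P)=\limsup_{N\to\infty}\ \max_{s\in I_N}\ \frac{\sup_{x\in\Theta_s}\E_{x,P}\|\tilde x_N-x\|^2}{R_N(s,P)} .
\end{equation}
We say that $\tilde x$ is \emph{rate adaptive on $\cp_a$} if $\ck(\tilde x,P)<\infty$ for each $P\in\cp_a$. No uniformity in $P$ is required. Our results are the following.

\smallskip

\noindent\textbf{(1)} For $2<a<\infty$, the algorithm has the critical constant
\begin{equation}\label{eq:Fc}
F_c(a)=\sqrt{a/(a-2)} .
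\end{equation}
It is rate adaptive on $\cp_a$ if $F>F_c(a)$, and it is not if $F<F_c(a)$ (Corollary~\ref{cor:crit}).

\smallskip

\noindent\textbf{(2)} When $F$ decreases slowly to $F_c(a)$, we have $\ck(\hat x,P)\le\Pi(a,\al)$ for all $\al\in[a,\infty]$ and all $P\in\cp_\al$ (Theorem~\ref{thm:upper}). Here $\Pi(a,\infty)=a/(a-2)$ and, for finite $\al$, $\Pi(a,\al)$ is the root $\Pi>1$ of
\begin{equation}\label{eq:Pi}
\al\Big(\frac{1+\Pi}{2\Pi}\Big)^{\al-1}+\frac{(\al-a)(\al-1)}{a}\Big(\frac{a}{(a-2)\Pi}\Big)^{\al/2}=1 .
\end{equation}

\smallskip

\noindent\textbf{(3)} None of these constants can be improved. If any procedure $\tilde x$ is rate adaptive on $\cp_a$, then for each $\al\in[a,\infty]$ there is a fixed law $P\in\cp_\al$ with $\ck(\tilde x,P)\ge\Pi(a,\al)$ (Theorem~\ref{thm:lower}).

\smallskip

Thus, once the user has chosen the heaviest tail to be protected against, a single algorithm is best on all the classes $\cp_\al$ at once. For $\al=a$ we obtain the exact price of knowing neither the sparsity nor the noise:
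\begin{equation}\label{eq:price}
\min_{\tilde x}\ \sup_{P\in\cp_a}\ck(\tilde x,P)=\frac{1}{2a^{-1/(a-1)}-1}.
\end{equation}
This price tends to $1$ as $a\to\infty$, equals $3+2\sqrt3$ for $a=3$, and tends to infinity as $a\downarrow2$. The case $\al=\infty$ gives the cost of robustness: protection against $\cp_a$ multiplies the risk by exactly $a/(a-2)$ in the worst case over $\cp_\infty$. In particular, a procedure which is asymptotically minimax for all laws of $\cp_\infty$ misses the minimax \emph{rate} somewhere in each class $\cp_a$, $a<\infty$.

\smallskip

Let us place these results among earlier ones. For Gaussian noise of variance $\si^2$, one has $R_N(s,P)\sim2\si^2s\log(N/s)$ \cite{DJHS}, and false discovery rate thresholding attains this value without knowing $s$ \cite{ABDJ,JZ}. That method uses the noise law, as does its version for exponential data \cite{DJin}. Averkamp and Houdr\'e \cite{AH1,AH2} study optimal thresholds for a given non-Gaussian noise. Brown, Cai and Zhou \cite{BCZ} obtain optimal rates under unknown errors in the time domain, by taking local medians of a smooth signal.

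The closest work is that of Comminges, Collier, Ndaoud and Tsybakov \cite{CCNT}, who consider model \eqref{eq:model} with unknown sparsity and unknown noise. They determine, up to constants, the minimax risk for the \emph{worst} law in a class. For tails bounded by a multiple of $t^{-a}$ it is of order $s(N/s)^{2/a}$, and it is attained with thresholds of order $\si(N/j)^{1/a}$, even if the actual noise is Gaussian. Criterion \eqref{eq:K} asks instead for the risk attached to the \emph{actual} law, and we obtain its exact constants.

Several ingredients have classical ancestors. Equation \eqref{eq:That} is a discrepancy principle \cite{Mo}, and $B_j$ is a penalized least squares criterion as in \cite{BM}, with a penalty read from the residual. Lower bounds in which a small risk under one model forces a large risk under another go back to Lepski \cite{Le} and to Brown and Low \cite{BL}. The reduction to priors with an atom at zero follows \cite{Bi,DJHS}.

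\smallskip

Some questions are left open. Our signals are exactly sparse, and we do not treat $\ell^p$ balls, Besov bodies, or bounded $s$. Optimality is proved for each class $\cp_\al$, not for each individual law. For dependent coefficients and for blocks, two other problems raised in \cite{LMRT}, we only have upper bounds (Remark~\ref{rmk:ext}). Finally, the results are asymptotic, and we have made no numerical experiments on signals.

\smallskip

The constants are computed in Section~\ref{sec:constants}. Section~\ref{sec:proba} bounds the risk of the algorithm, and Section~\ref{sec:opt} compares it with all other procedures.

\section{Critical constants}\label{sec:constants}

In expectations, $\xi$ also denotes a single variable with law $P$. We write $\si^2=\E\xi^2$ and $H(t)=\PP(|\xi|>t)$. Let $P\in\cp_\al$ with $\al<\infty$, and let $t_0>0$ be such that $t^{\al+1}p(t)$ is nonincreasing on $[t_0,\infty)$. For $v\ge1$ and $t\ge t_0$ we have $p(vt)\le v^{-\al-1}p(t)$, hence $H(vt)\le v^{-\al}H(t)$, and therefore
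\begin{equation}\label{eq:tail}
\int_t^\infty 2vH(v)\,dv\le\frac{2}{\al-2}\,t^2H(t),\qquad t\ge t_0 .
\end{equation}
Equivalently, $\E[\xi^2\mid|\xi|>t]\le F_c(\al)^2t^2$, with equality for an exact power tail. This explains the algorithm. If the $j$ peeled coefficients were noise, their energy would be at most about $jF_c(\al)^2\|n_j\|_\infty^2$. For $F>F_c(\al)$, each $B_j$ is thus a cautious estimate of the noise energy, and we keep the smallest one.

\smallskip

We now study equation \eqref{eq:Pi}. With $a>2$ and $\Pi\ge1$ we associate
\begin{equation}\label{eq:bc}
b=\frac{2\Pi}{1+\Pi},\qquad c=\frac{\sqrt\Pi}{F_c(a)} .
\end{equation}
These numbers are chosen so that
\begin{equation}\label{eq:ident}
\Pi-v^2-\Pi(v-1)^2=(1+\Pi)\,v\,(b-v)\quad\text{for all }v,
\end{equation}
and
\begin{equation}\label{eq:ident2}
\int_c^\infty(v^2-\Pi)\,v^{-a-1}\,dv=0 .
\end{equation}

\begin{lemma}\label{lem:Pi}
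Let $2<a\le\al<\infty$. Equation \eqref{eq:Pi} has a unique root $\Pi=\Pi(a,\al)>1$, which is continuous in $(a,\al)$. At this root, $1<c<b<\min(2,\sqrt\Pi)$ and
\begin{equation}\label{eq:balance}
\int_c^b(\Pi-v^2)\,v^{-\al-1}\,dv=\Pi\int_1^b(v-1)^2\,v^{-\al-1}\,dv .
\end{equation}
Moreover $\Pi(a,a)=1/(2a^{-1/(a-1)}-1)$, and $\Pi(a,\al)\to a/(a-2)$ as $\al\to\infty$.
\end{lemma}

\begin{proof}
The left side of \eqref{eq:Pi} is
\[
\Phi(\Pi)=\al b^{1-\al}+\frac{(\al-a)(\al-1)}{a}\,c^{-\al}.
\]
It is jointly continuous in $(\Pi,a,\al)$ and strictly decreasing in $\Pi$, from $\Phi(1)>1$ to the limit $\al2^{1-\al}<1$. This gives existence, uniqueness and continuity. For $\al=a$ the equation reads $b=a^{1/(a-1)}$, which gives $\Pi(a,a)$.

Let $\Delta$ be the left side of \eqref{eq:balance}, read as an oriented integral, minus the right side. By \eqref{eq:ident},
\begin{align*}
\Delta&=\int_c^\infty\frac{\Pi-v^2}{v^{\al+1}}\,dv+(1+\Pi)\int_b^\infty\frac{v-b}{v^{\al}}\,dv-\Pi\int_1^\infty\frac{(v-1)^2}{v^{\al+1}}\,dv\\
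&=\frac{2\Pi(\al-a)\,c^{-\al}}{a\,\al(\al-2)}+\frac{2\Pi\, b^{1-\al}}{(\al-1)(\al-2)}-\frac{2\Pi}{\al(\al-1)(\al-2)}\\
&=\frac{2\Pi\,(\Phi(\Pi)-1)}{\al(\al-1)(\al-2)} .
\end{align*}
So \eqref{eq:balance} holds at the root. Clearly $1<b<2$, and both $b$ and $c$ are less than $\sqrt\Pi$. Hence $\Pi-v^2>0$ between $b$ and $c$, and \eqref{eq:balance} forces $c<b$. If we had $c\le1$, then \eqref{eq:ident} would give $\Delta>0$. Thus $c>1$, that is, $\Pi>a/(a-2)$. Finally, for each fixed $\Pi>a/(a-2)$ we have $b,c>1$, so that $\Phi(\Pi)\to0$ as $\al\to\infty$. The limit follows.
\end{proof}

Table~\ref{tab} gives some values.

\begin{table}[ht]
\begin{tabular}{l|ccccc}
 &$\al=3$&$\al=4$&$\al=6$&$\al=10$&$\al=\infty$\\ \hline
$a=3$&6.46&6.34&6.09&5.61&3\\
$a=4$& &3.85&3.73&3.51&2\\
$a=6$& & &2.51&2.41&1.5\\
$a=10$& & & &1.82&1.25
\end{tabular}
\medskip
\caption{The optimal risk ratio $\Pi(a,\al)$.}\label{tab}
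\end{table}

\section{Probabilistic analysis of the algorithm}\label{sec:proba}

\subsection{The benchmark: known noise and known sparsity}

Set
\[
\rho_s=\min_{\la\ge0}\big\{s\la^2+N\,\E(|\xi|-\la)_+^2\big\}.
\]
The minimizer $\la_s$ is the solution of
\begin{equation}\label{eq:las}
s\la_s=N\,\E(|\xi|-\la_s)_+ .
\end{equation}
Since $p$ is positive, $\la_s\to\infty$ uniformly in $s\in I_N$. Note also that $s\la_s^2\le\rho_s$. The error of $\eta_\la$ is at most $\la+|\xi(q)|$ on any coordinate, and equals $(|\xi(q)|-\la)_+$ if $x(q)=0$. Hence
\begin{equation}\label{eq:Rupper}
R_N(s,P)\le s(\la+\si)^2+N\,\E(|\xi|-\la)_+^2\qquad\text{for all }\la\ge0 .
\end{equation}

\begin{proposition}\label{prop:R}
Under Hypothesis~\ref{hyp}, $R_N(s,P)/\rho_s\to1$ uniformly in $s\in I_N$.
\end{proposition}

\begin{proof}
Write $\la=\la_s$. The upper bound follows from \eqref{eq:Rupper}. For the lower bound, fix $\delta\in(0,1)$, $D\ge2$, and $h>0$ such that $\pi:=\PP(|\xi|\le h)\ge1-\delta$.

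\smallskip

\noindent{\it Step 1: A prior.} Set $\omega=(1-\delta)s/N$ and
\[
w(\theta)=p(|\theta|+h)\,\1_{\{|\theta|\le D\la\}},\qquad X=(|\xi|-h)_+\,\1_{\{|\xi|\le D\la+h\}} .
\]
Then $\int w(\theta)f(|\theta|)\,d\theta=\E f(X)$ whenever $f(0)=0$. Let $\mu>0$ solve $\omega\pi\mu=(1-\omega)\E(X-\mu)_+$, and put $r(\theta)=(|\theta|/\mu-1)_+$. The function $(1-\omega)w(\theta)r(\theta)/\pi$ has integral $\omega$. Together with an atom of mass $1-\omega$ at zero, it defines a prior on $\R$.

\smallskip

\noindent{\it Step 2: Its Bayes risk.} Let $\xi'$ have the law of $\xi$ given $|\xi|\le h$. By unimodality, $w(\theta)\le p(y)$ when $|y-\theta|\le h$. So the convolution of $w$ with the law of $\xi'$ is at most $p$. For any measurable $d:\R\to\R$, we thus have
\[
\E\, d(\xi)^2\ge\int w(\theta)\,\E\, d(\theta+\xi')^2\,d\theta .
\]
Also, $\E(d(\theta+\xi)-\theta)^2\ge\pi\,\E(d(\theta+\xi')-\theta)^2$. The Bayes risk of $d$ is therefore at least
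\[
(1-\omega)\int w(\theta)\,\E\big[d(\theta+\xi')^2+r(\theta)\,(d(\theta+\xi')-\theta)^2\big]\,d\theta .
\]
The bracket is at least $\theta^2r(\theta)/(1+r(\theta))=|\theta|(|\theta|-\mu)_+$. We obtain the lower bound
\[
(1-\omega)\,\E[X(X-\mu)_+]=\omega\pi\mu^2+(1-\omega)\,\E(X-\mu)_+^2 .
\]
If the $x(q)$ are drawn independently from the prior, the Bayes risk in model \eqref{eq:model} is $N$ times the scalar one. For large $N$, it is thus at least $(1-\delta)^2\{s\mu^2+N\E(X-\mu)_+^2\}$.

Now $(X-\mu)_+^2\ge(|\xi|-h-\mu)_+^2-\xi^2\1_{\{|\xi|>D\la\}}$. By the definition of $\rho_s$ and the triangle inequality,
\[
\big\{s\mu^2+N\,\E(|\xi|-h-\mu)_+^2\big\}^{1/2}\ge\sqrt{\rho_s}-h\sqrt s=(1-o(1))\sqrt{\rho_s}.
\]
Once $2\la\ge t_0$, a change of variables gives
\[
N\,\E\big[\xi^2\1_{\{|\xi|>D\la\}}\big]\le(D/2)^{2-\al}N\,\E\big[\xi^2\1_{\{|\xi|>2\la\}}\big]\le4(D/2)^{2-\al}\rho_s .
\]
So the Bayes risk is at least $(1-\delta)^2(1-4(D/2)^{2-\al}-o(1))\rho_s$.

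\smallskip

\noindent{\it Step 3: Return to $\Theta_s$.} Let $L$ be the number of nonzero entries of $x$ under the prior. Project an arbitrary estimator on the centered ball of radius $D\la\sqrt s$. On $\{L\le s\}$ this does not increase the loss, and on $\{L>s\}$ the new loss is at most $4D^2\la^2L$. Hence the Bayes risk is at most $R_N(s,P)+4D^2\la^2\,\E[L\1_{\{L>s\}}]$. We have $\E L^2\le2s^2$ and $\PP(L>s)\le1/(\delta^2s)$, so the last term is $O(\la^2\sqrt s)=o(\rho_s)$. It remains to let $\delta\to0$ and $D\to\infty$.
\end{proof}

\subsection{Comparison of the random threshold with a deterministic one}

For $t\ge0$, set
\[
\nu(t)=\#\{q:|z(q)|>t\},\qquad B(t)=A(t)+(F^2-1)\,t^2\,\nu(t).
\]
Observe that $B_j=A(\|n_j\|_\infty)+(F^2-1)\,j\,\|n_j\|_\infty^2$. Hence $B(t)\ge B_{\nu(t)}$ when $\nu(t)<k$. Since $\nu(\|n_j\|_\infty)\le j$, we also have $B_j\ge B(\|n_j\|_\infty)$. Therefore
\begin{equation}\label{eq:Bstar}
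B_*=\min\{B(t):\ \nu(t)<k\}.
\end{equation}
The next statement holds for every value of the noise. The idea is that the constraint $A(\hat T)\le B(t)$, used at one well-chosen level $t$, limits the energy that the algorithm can remove from the signal.

\begin{proposition}\label{prop:det}
Let $2<a\le\al<\infty$, $F=F_c(a)$ and $\Pi=\Pi(a,\al)$, and let $b,c$ be given by \eqref{eq:bc}. Define
\[
g(v)=\big[(\Pi-v^2)\1_{\{v>c\}}-\Pi(v-1)_+^2\big]\1_{\{v\le b\}} .
\]
Let $x\in\Theta_s$ have support $S$, where $2s<k$. For $\la>0$, set $V=(A(\la)-B_*)_+$ and
\[
Q=s\la^2+\sum_{q\notin S}(|\xi(q)|-\la)_+^2,\qquad W=\la^2\sum_{q\notin S}g(|\xi(q)|/\la).
\]
If $\nu(c\la)<k$, then
\begin{equation}\label{eq:det}
\|\hat x-x\|\le(\Pi Q+W_+)^{1/2}+V^{1/2}+\Big(\sum_{q\in S}\xi(q)^2\Big)^{1/2}.
\end{equation}
In all cases, $\|\hat x-x\|\le3F\|\xi\|$.
\end{proposition}

\begin{proof}
Let $T=\max(\hat T,\la)$. If $\hat T<\la$, then
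\[
\|\hat x-\eta_T(z)\|^2=\sum_q\big(\min(|z(q)|,\la)-\hat T\big)_+^2\le A(\la)-A(\hat T)=V .
\]
Otherwise $\hat x=\eta_T(z)$. Let $z_S$ be equal to $z$ on $S$ and to zero elsewhere. The last term of \eqref{eq:det} is $\|z_S-x\|$, so it suffices to prove that $e\le\Pi Q+W_+$, where
\[
e:=\|\eta_T(z)-z_S\|^2=\sum_{q\in S}\min(z(q)^2,T^2)+\sum_{q\notin S}(|\xi(q)|-T)_+^2 .
\]
If $T\le b\la$, then $e\le\Pi Q$, because $T\ge\la$ and $b^2\le\Pi$.

Suppose that $T>b\la$. Then $T=\hat T>c\la$, and \eqref{eq:Bstar} gives $A(T)\le B(c\la)$. As $F^2c^2=\Pi$, this reads
\[
\sum_{q}\big[\Pi\la^2-\min(z(q)^2,T^2)\big]\1_{\{|z(q)|>c\la\}}\ge0 .
\]
Add this sum to $e$. An index $q\in S$ then contributes $\Pi\la^2$ if $|z(q)|>c\la$, and at most $c^2\la^2\le\Pi\la^2$ otherwise. For $q\notin S$, put $t=|\xi(q)|=|z(q)|$. There are three cases.
\begin{itemize}
\item If $t\le b\la$, the contribution is
\[
(\Pi\la^2-t^2)\1_{\{t>c\la\}}=\Pi(t-\la)_+^2+\la^2g(t/\la).
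\]
\item If $b\la<t\le T$, it is $\Pi\la^2-t^2\le\Pi(t-\la)^2$, by \eqref{eq:ident}.
\item If $t>T$, it is, by \eqref{eq:ident} again,
\[
\Pi\la^2-T^2+(t-T)^2\le\Pi(T-\la)^2+(t-T)^2\le\Pi(t-\la)^2 .
\]
\end{itemize}
Summing over $q$ yields $e\le\Pi Q+W$, and \eqref{eq:det} follows.

For the last assertion, note that $\|n_s\|\le\|\xi\|$ and $s\|n_{2s}\|_\infty^2\le\|n_s\|^2$. Hence $\|\hat x-z\|^2=B_*\le B_{2s}\le(1+2F^2)\|\xi\|^2$, and $1+\sqrt{1+2F^2}\le3F$.
\end{proof}

To bound $V$ we need to control the empirical tail of the noise at all levels. A small relative error is harmless, and the remaining error is bounded independently of the sample size.

\begin{lemma}\label{lem:M}
Let $\nu_0(t)$ be the number of absolute values exceeding $t$ among $N'$ independent variables with law $P$. For $\ep\in(0,1)$, let $M\ge0$ be the smallest number such that
\[
(1-\ep)N'H(t)-M\le\nu_0(t)\le(1+\ep)N'H(t)+M\qquad\text{for all }t\ge0 .
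\]
Then $\E M\le2+(2/\ep)\log(1+8/\ep^2)$.
\end{lemma}

\begin{proof}
For $1\le j\le N'$, define $\tau_j$ by $N'H(\tau_j)=j$, and set $Y_j^\pm=\pm(\nu_0(\tau_j)-j)-\ep j$. Since $\nu_0$ and $H$ are monotone, $M\le2+\max(0,\max_{j,\pm}Y_j^\pm)$. Take $\theta=\ep/2$. The variable $\nu_0(\tau_j)$ is binomial with mean $j$, so
\[
\E e^{\theta Y_j^\pm}\le\exp\big(j(e^{\pm\theta}-1\mp\theta-2\theta^2)\big)\le e^{-j\theta^2}.
\]
Thus $\E e^{\theta(M-2)}\le1+2/\theta^2$, and Jensen's inequality gives the claim.
\end{proof}

\subsection{Supercritical case}

We can now bound the risk when $F$ exceeds the critical constant $F_c(\al)$ of the noise.

\begin{theorem}\label{thm:upper}
Let $2<a<\infty$.

\noindent{\rm(i)} If $F=F_c(a)$, then $\ck(\hat x,P)\le\Pi(a,\al)$ for all $\al\in(a,\infty]$ and all $P\in\cp_\al$.

\noindent{\rm(ii)} If $F=F_c(a-\ell_N^{-1/2})$ for large $N$, the same bound holds for all $\al\in[a,\infty]$.
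\end{theorem}

\begin{remark}
Every $F>1$ is of the form $F_c(a)$. By (i), the algorithm with a fixed constant $F$ is asymptotically within a factor $F^2$ of the minimax risk for every generalized Gaussian noise. Neither its scale nor its shape has to be estimated.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The case $\al=\infty$ follows from the finite case, since $\cp_\infty\subset\cp_\al$ and $\Pi(a,\al)\to\Pi(a,\infty)$. So fix $\al<\infty$ and $P\in\cp_\al$. Write $F=F_c(a_N)$. In both cases $a_N\to a$, and $\al-a_N\ge\ell_N^{-1/2}$ for large $N$.

Let $s\in I_N$ and $x\in\Theta_s$. We apply Proposition~\ref{prop:det} to the pair $(a_N,\al)$, with $\la=\la_s$. By Lemma~\ref{lem:Pi}, $\Pi$ tends to $\Pi(a,\al)$ and $c$ tends to a limit larger than $1$. We take $N$ so large that $\la\ge t_0$ and $2s<k$. All estimates below are uniform in $s$ and $x$.

\smallskip

\noindent{\it Step 1: Upper bound for $\E W_+$.} The function $g$ vanishes outside $[1,b]$. It is nonpositive on $[1,c]$ and, by \eqref{eq:ident}, nonnegative on $(c,b]$. Since $v^{\al+1}p(\la v)$ is nonincreasing on $[1,\infty)$, relation \eqref{eq:balance} gives
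\[
\E g(|\xi|/\la)=2\la\int_1^bg(v)\,p(\la v)\,dv\le2\la\,c^{\al+1}p(c\la)\int_1^bg(v)\,v^{-\al-1}\,dv=0 .
\]
It follows that
\[
\E|g(|\xi|/\la)|\le2\,\E g_-(|\xi|/\la)\le2\Pi\,\E(|\xi|/\la-1)_+^2 .
\]
As $|g|\le\Pi$, we get $\operatorname{Var}W\le2\Pi^2\la^2\rho_s$. Since $\E W\le0$,
\begin{equation}\label{eq:W}
\E W_+\le(\operatorname{Var}W)^{1/2}\le\Pi\rho_s\sqrt{2/s}=o(\rho_s).
\end{equation}

\smallskip

\noindent{\it Step 2: Upper bound for $\E V$.} Set $\ep=(\al-a_N)/(2\al)\le1/2$, so that
\begin{equation}\label{eq:slack}
(1+\ep)\,\frac{2}{\al-2}\le(1-\ep)\,\frac{2}{a_N-2}=(1-\ep)(F^2-1).
\end{equation}
Apply Lemma~\ref{lem:M} to the $N'=N-|S|\ge N/2$ variables $\xi(q)$, $q\notin S$. Then $\nu_0\le\nu\le\nu_0+s$. We claim that
\begin{equation}\label{eq:claim}
V\le F^2\la^2M .
\end{equation}
By \eqref{eq:Bstar}, we have to bound $A(\la)-B(t)$ when $\nu(t)<k$. This difference is nonpositive if $t\ge\la$. For $t<\la$,
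\[
A(\la)-B(t)=\int_t^\la2v\,\nu(v)\,dv-(F^2-1)\,t^2\,\nu(t).
\]
If $t\ge t_0$, then \eqref{eq:tail} and \eqref{eq:slack} show that this is at most
\begin{multline*}
(1+\ep)N'\int_t^\la2vH(v)\,dv-(1-\ep)(F^2-1)N't^2H(t)+s\la^2+F^2\la^2M\\
\le-N'\int_\la^\infty2vH(v)\,dv+s\la^2+F^2\la^2M .
\end{multline*}
By \eqref{eq:las}, the last integral is at least $2\la\,\E(|\xi|-\la)_+=2s\la^2/N$. So the negative term absorbs $s\la^2$, as required. If $t<t_0$, then for large $N$
\[
k>\nu(t)\ge\nu_0(t_0)\ge NH(t_0)/4-M\ge2k-M .
\]
In this case $M>k$, and $A(\la)-B(t)\le\la^2\nu(t)\le\la^2M$. This proves \eqref{eq:claim}.

Lemma~\ref{lem:M} gives $\E M=O(\ell_N^{1/2}\log\ell_N)=o(s)$. Hence $\E V=o(s\la^2)=o(\rho_s)$.

\smallskip

\noindent{\it Step 3: The event $\Omega=\{\nu(c\la)\ge k\}$.} By \eqref{eq:las} and Markov's inequality, $NH(c\la)\le s/(c-1)=o(k)$. Fix an index $q$. On $\Omega$, at least $k-s-1$ of the variables $|\xi(q')|$ with $q'\ne q$ exceed $c\la$. This last event is independent of $\xi(q)$. By Chernoff's bound, its probability is at most $\exp(2NH(c\la)-k+s+1)\le e^{-k/2}$ for large $N$. The last assertion of Proposition~\ref{prop:det} now yields
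\[
\E\big[\|\hat x-x\|^2\1_\Omega\big]\le9F^2N\si^2e^{-k/2}=o(\rho_s).
\]

\smallskip

\noindent{\it Step 4: Conclusion.} We have $\E Q\le\rho_s$ and $\E\sum_{q\in S}\xi(q)^2\le s\si^2=o(\rho_s)$. Apply Minkowski's inequality to \eqref{eq:det} on the complement of $\Omega$, and use Steps 1 to 3. We obtain
\begin{equation}\label{eq:final}
\E\|\hat x-x\|^2\le(\Pi(a,\al)+o(1))\,\rho_s .
\end{equation}
Proposition~\ref{prop:R} completes the proof.
\end{proof}

\begin{remark}\label{rmk:ext}
The bound \eqref{eq:final} extends in two directions.

{\it(i) Dependence.} Suppose that each $\xi(q)$ has law $P$, and that the indices can be split into a fixed number of classes, each made of independent variables. This covers $m$-dependent noise. Inequality \eqref{eq:W}, Lemma~\ref{lem:M} and Chernoff's bound apply to each class, and the results are added. In Step 3 one uses H\"older's inequality with a moment of $\xi$ of order in $(2,\al)$.

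{\it(ii) Blocks.} The proof of \eqref{eq:final} involves only the moduli of the coefficients and the triangle inequality. It therefore applies when each $z(q)$ is a block in $\R^d$ with $d$ fixed, $|\cdot|$ is the Euclidean norm and $\eta_T(y)=(1-T/|y|)_+\,y$. The positivity and tail conditions are then imposed on the density of $|\xi|$.

We claim no matching lower bound in these two settings.
\end{remark}

\section{Comparison with other denoising procedures}\label{sec:opt}

A procedure which tolerates power tails must return almost nothing when the data look like pure noise with such a tail. But a lighter noise together with a sparse signal can produce the same data, and this signal is then lost. We turn this observation into a lower bound which matches Theorem~\ref{thm:upper}.

\subsection{From individual laws to uniform bounds}

Rate adaptivity concerns each fixed law separately, whereas the laws we want to confuse depend on $N$. Baire's theorem closes this gap, as in the uniform boundedness principle.

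Fix $a\in(2,\infty)$ and set $p_0(t)=\min(1,|t|^{-a-1})$. Let $\cm$ be the set of nonincreasing, right-continuous functions $m:\R_+\to(0,1]$ which are equal to $1$ on $[0,1)$. For $m\in\cm$, let $P_m$ be the law with density proportional to $m(|t|)p_0(t)$. Then $P_m\in\cp_a$. Writing $\si(P)$ for the standard deviation of $P$, set
\[
r_N(P)=\inf_{\la\ge0}\big\{\ell_N(\la+\si(P))^2+N\,\E_P(|\xi|-\la)_+^2\big\}.
\]

\begin{lemma}\label{lem:baire}
Let $\tilde x$ be rate adaptive on $\cp_a$. There exist $m_0\in\cm$, $L<\infty$ and $t_*\ge1$ such that every $m\in\cm$ which agrees with $m_0$ on $[0,t_*]$ satisfies
\begin{equation}\label{eq:unif}
\E_{0,P_m}\|\tilde x_N\|^2\le L\,r_N(P_m)\qquad\text{for all }N\ge L .
\end{equation}
\end{lemma}

\begin{proof}
Use the distance $\int_0^\infty|m-m'|(t)\,(1+t^2)\,p_0(t)\,dt$. If the value $0$ is allowed in the definition of $\cm$, we get a compact metric space, by Helly's theorem and dominated convergence. In this space, $\cm$ is the intersection of the open sets $\{\int_i^{i+1}m>0\}$, $i\ge1$. So $\cm$ is a Baire space.

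The density of $P_m$ depends continuously on $m$ in $L^1((1+t^2)dt)$. Hence $r_N(P_m)$ is an infimum of continuous functions of $m$, and is upper semicontinuous. The left side of \eqref{eq:unif} is the supremum over $i$ of the continuous functions $\E_{0,P_m}\min(\|\tilde x_N\|^2,i)$, and is lower semicontinuous. For each integer $L$, the set $\cm_L$ of those $m\in\cm$ which satisfy \eqref{eq:unif} is therefore closed in $\cm$.

Since $0\in\Theta_{\ell_N}$ and $R_N(\ell_N,P)\le r_N(P)$ by \eqref{eq:Rupper}, rate adaptivity implies that the sets $\cm_L$ cover $\cm$. One of them thus contains a ball of $\cm$, with center $m_0$ say. It suffices to choose $t_*$ so that $\int_{t_*}^\infty(1+t^2)p_0(t)\,dt$ is smaller than its radius.
\end{proof}

\subsection{Optimality of the constants}

\begin{theorem}\label{thm:lower}
Let $2<a<\infty$, and let $\tilde x$ be any procedure which is rate adaptive on $\cp_a$. For every $\al\in[a,\infty]$, there exists $P\in\cp_\al$ such that
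\[
\ck(\tilde x,P)\ge\Pi(a,\al).
\]
When $\al=\infty$, for any given $\beta,u>0$, the density of $P$ can be taken proportional to $e^{-|\beta t|^u}$ outside a bounded interval.
\end{theorem}

\begin{proof}
Let $\Pi=\Pi(a,\al)$, and let $b,c$ be given by \eqref{eq:bc}. Note that $c=1$ when $\al=\infty$. Take $m_0$, $L$ and $t_*$ from Lemma~\ref{lem:baire}, where $t_*$ may be enlarged at will. Put $\tau_j=2^{j^2}t_*$ for $j\ge0$. All limits below are taken as $j\to\infty$.

\smallskip

\noindent{\it Step 1: The law $P$.} We take $P=P_m$, where $m=m_0$ on $[0,t_*]$ and $m$ is continued as follows. If $\al<\infty$, set
\[
m(t)=\frac{m_0(t_*)}{j!}\Big(\frac{t_*}{t}\Big)^{\al-a}\quad\text{for }\tau_j\le t<\tau_{j+1},\qquad\text{and}\qquad\la_j=\tau_j/b .
\]
If $\al=\infty$, let $m(t)$ be the multiple of $t^{a+1}e^{-(\beta t)^u}$ which equals $m_0(t_*)$ at $t_*$, and set $\la_j=\tau_j$. Here $t_*$ is taken so large that this function decreases on $[t_*,\infty)$. In both cases $m\in\cm$ and $P\in\cp_\al$.

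Let $p$ be the density of $P$, and put $f_j(v)=p(\la_jv)/p(c\la_j)$. For $v>1$,
\[
f_j(v)\longrightarrow f(v):=\begin{cases}(c/v)^{\al+1}\,\1_{\{v<b\}}&\text{if }\al<\infty,\\ 0&\text{if }\al=\infty.\end{cases}
\]
In the first case we used $1<c<b<2$, which implies $[\la_j,b\la_j)\subset[\tau_{j-1},\tau_j)$. Moreover $f_j=f$ on $(1,c)$, and $f_j(v)\le(c/v)^{a+1}$ for $v\ge c$. This justifies the uses of dominated convergence below. Set
\[
\varphi(v)=\big[(c/v)^{a+1}-f(v)\big]\1_{\{v>c\}},
\]
\[
J_0=\int\varphi(v)\,dv,\qquad J_1=\int_1^\infty(v-1)^2f(v)\,dv,\qquad J_2=\int v^2\varphi(v)\,dv .
\]
Then $J_0>0$. By \eqref{eq:ident2}, $J_2-\Pi J_0=\int_c^\infty(\Pi-v^2)f(v)\,dv$. This equals $\Pi J_1$, by \eqref{eq:balance} if $\al<\infty$ and trivially if $\al=\infty$. Thus
\begin{equation}\label{eq:J}
J_2=\Pi\,(J_0+J_1).
\end{equation}

\smallskip

\noindent{\it Step 2: A heavier noise.} Let $P_j$ be the law associated with the function $t\mapsto m(\min(t,c\la_j))$. It satisfies \eqref{eq:unif} for large $j$. Its density is proportional to $p+\gamma_j$, where
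\[
\gamma_j(t)=\Big[p(c\la_j)\Big(\frac{c\la_j}{|t|}\Big)^{a+1}-p(t)\Big]\1_{\{|t|>c\la_j\}}\ge0 .
\]
So $P_j=(1-\ep_j)P+\ep_jG_j$, where $G_j$ is the law with density proportional to $\gamma_j$. With $w_j=2\la_jp(c\la_j)\to0$, we have
\begin{equation}\label{eq:asym}
\ep_j\sim\int_\R\gamma_j\sim w_jJ_0,\qquad\E_P(|\xi|-\la_j)_+^2=w_j\la_j^2\,(J_1+o(1)).
\end{equation}
If $Y$ has law $G_j$, the density of $|Y|/\la_j$ converges to $\varphi/J_0$. Now choose
\[
\mu_j=(\log\log(1/\ep_j))^2,\qquad N_j=\lceil\mu_j/\ep_j\rceil,\qquad s_j=\lceil\mu_j+\mu_j^{2/3}\rceil .
\]
Then $N_j\ep_j=\mu_j+o(1)$, and $s_j\in I_{N_j}$ for large $j$. We have $\ell_{N_j}\sim\sqrt{\mu_j}$, and $\log(1/\ep_j)$ grows at most like a power of $\la_j$. Hence
\begin{equation}\label{eq:scales}
\ell_{N_j}=o(\mu_j),\qquad\mu_j=o(\la_j).
\end{equation}

The standard deviations $\si(P_j)$ are bounded. For a fixed $D\ge c$, the choice $\la=D\la_j$ in the definition of $r_N$ gives
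\[
r_{N_j}(P_j)\le o(\mu_j\la_j^2)+N_jw_j\la_j^2\int_D^\infty v^2(c/v)^{a+1}\,dv .
\]
Here $N_jw_j=O(\mu_j)$ and $D$ is arbitrary, so $r_{N_j}(P_j)=o(\mu_j\la_j^2)$. By \eqref{eq:unif}, when $z$ has law $P_j^{\otimes N_j}$,
\begin{equation}\label{eq:small}
\frac{\|\tilde x_{N_j}(z)\|^2}{\mu_j\la_j^2}\longrightarrow0\quad\text{in probability}.
\end{equation}

\smallskip

\noindent{\it Step 3: A signal which imitates this noise.} Let the $x(q)$, $q\le N_j$, be i.i.d.\ with law $(1-\ep_j)\delta_0+\ep_jG_j$, and let the noise be independent of $x$, with law $P$. The $z(q)$ are then i.i.d.\ with law $(1-\ep_j)P+\ep_j\,G_j*P$.

The function $\gamma_j$ has total variation at most $8p(c\la_j)$, so the density of $G_j$ has total variation $O(1/\la_j)$. A translation by $y$ thus changes this density by $O(|y|/\la_j)$ in $L^1$. Integrating with respect to $P(dy)$, we find that $G_j*P$ and $G_j$ are at total variation distance $O(1/\la_j)$. The distance between the law of $z$ and $P_j^{\otimes N_j}$ is therefore $O(N_j\ep_j/\la_j)$, which tends to zero by \eqref{eq:scales}. So \eqref{eq:small} also holds in the present model.

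By Chebyshev's inequality, $x\in\Theta_{s_j}$ with probability tending to one. For each fixed $D$, the sum $\sum_q\min(x(q)^2/\la_j^2,D)$ has variance $O(\mu_j)$, and its mean is equivalent to $\mu_jJ_0^{-1}\int\min(v^2,D)\varphi(v)\,dv$. Fix $\delta\in(0,1)$ and take $D$ large. Together with \eqref{eq:small}, this shows that the event
\[
\Big\{x\in\Theta_{s_j},\quad\|\tilde x_{N_j}-x\|^2\ge(1-\delta)\,\mu_j\la_j^2\,J_2/J_0\Big\}
\]
has probability tending to one. Conditioning on $x$, and then letting $\delta\to0$, we get
\[
\sup_{x\in\Theta_{s_j}}\E_{x,P}\|\tilde x_{N_j}-x\|^2\ge(1-o(1))\,\mu_j\la_j^2\,\frac{J_2}{J_0}.
\]

\smallskip

\noindent{\it Step 4: Conclusion.} Inequality \eqref{eq:Rupper} with $\la=\la_j$, combined with \eqref{eq:asym}, gives
\[
R_{N_j}(s_j,P)\le(1+o(1))\,\mu_j\la_j^2\,\frac{J_0+J_1}{J_0}.
\]
Hence $\ck(\tilde x,P)\ge J_2/(J_0+J_1)$, which equals $\Pi$ by \eqref{eq:J}.
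\end{proof}

Theorems~\ref{thm:upper}(ii) and~\ref{thm:lower} together show that, for $2<a<\infty$ and $a\le\al\le\infty$,
\[
\min\Big\{\sup_{P\in\cp_\al}\ck(\tilde x,P):\ \tilde x\text{ is rate adaptive on }\cp_a\Big\}=\Pi(a,\al),
\]
and that the same peeling algorithm attains the minimum for every $\al$. A procedure which is not rate adaptive on $\cp_a$ has an infinite supremum over $\cp_a$, so the case $\al=a$ is formula \eqref{eq:price}.

\begin{remark}
For finite $\al$, the lower bound does not rely on extremely sparse signals. In that case $\ep_j=\la_j^{-\al+o(1)}$. If $\ell_N$ is replaced by $\lceil N^\kappa\rceil$ with $0<\kappa<1/(\al+1)$, then \eqref{eq:scales} holds with $\mu_j=\la_j^{1-\delta}$ for small $\delta>0$, and the rest of the proof is unchanged.
\end{remark}

\subsection{Subcritical case}

The two theorems also show that $F_c(a)$ is critical for the algorithm itself.

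\begin{corollary}\label{cor:crit}
Let $2<a<\infty$, and run the algorithm with a fixed constant $F>1$. If $F>F_c(a)$, then $\sup_{P\in\cp_a}\ck(\hat x,P)<\infty$. If $F<F_c(a)$, there exists $P\in\cp_a$ such that $\ck(\hat x,P)=\infty$.
\end{corollary}

\begin{proof}
Write $F=F_c(a')$. If $F>F_c(a)$, then $a'<a$, and Theorem~\ref{thm:upper}(i) gives the bound $\Pi(a',a)$. If $F<F_c(a)$, the same theorem gives $\ck(\hat x,P)\le F^2<\Pi(a,\infty)$ for all $P\in\cp_\infty$. By Theorem~\ref{thm:lower}, $\hat x$ cannot be rate adaptive on $\cp_a$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABDJ} F. Abramovich, Y. Benjamini, D. Donoho, I. Johnstone: Adapting to unknown sparsity by controlling the false discovery rate. {\it Ann. Statist.} {\bf 34}, 584--653 (2006).

\bibitem{AH1} R. Averkamp, C. Houdr\'e: Wavelet thresholding for non-necessarily Gaussian noise: idealism. {\it Ann. Statist.} {\bf 31}, 110--151 (2003).

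\bibitem{AH2} R. Averkamp, C. Houdr\'e: Wavelet thresholding for nonnecessarily Gaussian noise: functionality. {\it Ann. Statist.} {\bf 33}, 2164--2193 (2005).

\bibitem{AFS} A. Azzalini, M. Farge, K. Schneider: Nonlinear wavelet thresholding: a recursive method to determine the optimal denoising threshold. {\it Appl. Comput. Harmon. Anal.} {\bf 18}, 177--185 (2005).

\bibitem{Bi} P. Bickel: Minimax estimation of the mean of a normal distribution subject to doing well at a point. In {\it Recent Advances in Statistics}, Academic Press, 511--528 (1983).

\bibitem{BM} L. Birg\'e, P. Massart: Gaussian model selection. {\it J. Eur. Math. Soc.} {\bf 3}, 203--268 (2001).

\bibitem{BCZ} L. Brown, T. Cai, H. Zhou: Robust nonparametric estimation via wavelet median regression. {\it Ann. Statist.} {\bf 36}, 2055--2084 (2008).

\bibitem{BL} L. Brown, M. Low: A constrained risk inequality with applications to nonparametric functional estimation. {\it Ann. Statist.} {\bf 24}, 2524--2535 (1996).

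\bibitem{CW} R. Coifman, M. Wickerhauser: Adapted waveform de-noising for medical signals and images. {\it IEEE Eng. Med. Biol. Mag.} {\bf 14}, no. 5, 578--586 (1995).

\bibitem{CCNT} L. Comminges, O. Collier, M. Ndaoud, A. Tsybakov: Adaptive robust estimation in sparse vector model. {\it Ann. Statist.} {\bf 49}, 1347--1377 (2021).

\bibitem{DJin} D. Donoho, J. Jin: Asymptotic minimaxity of false discovery rate thresholding for sparse exponential data. {\it Ann. Statist.} {\bf 34}, 2980--3018 (2006).

\bibitem{DJ} D. Donoho, I. Johnstone: Ideal spatial adaptation by wavelet shrinkage. {\it Biometrika} {\bf 81}, 425--455 (1994).

\bibitem{DJHS} D. Donoho, I. Johnstone, J. Hoch, A. Stern: Maximum entropy and the nearly black object. {\it J. Roy. Statist. Soc. Ser. B} {\bf 54}, 41--81 (1992).

\bibitem{HP} L. Hadjileontiadis, S. Panas: Separation of discontinuous adventitious sounds from vesicular sounds using a wavelet-based filter. {\it IEEE Trans. Biomed. Eng.} {\bf 44}, 1269--1281 (1997).

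\bibitem{JZ} W. Jiang, C.-H. Zhang: Adaptive threshold estimation by FDR. Preprint, arXiv:1312.7840.

\bibitem{LMRT} C. Lacaux, A. Muller, R. Ranta, S. Tindel: Convergence and performances of the peeling wavelet denoising algorithm. arXiv:0911.4097 (2009).

\bibitem{Le} O. Lepski: On a problem of adaptive estimation in Gaussian white noise. {\it Theory Probab. Appl.} {\bf 35}, 454--466 (1990).

\bibitem{Mo} V. Morozov: On the solution of functional equations by the method of regularization. {\it Soviet Math. Dokl.} {\bf 7}, 414--417 (1966).

\bibitem{RHLW} R. Ranta, C. Heinrich, V. Louis-Dorr, D. Wolf: Interpretation and improvement of an iterative wavelet-based denoising method. {\it IEEE Signal Process. Lett.} {\bf 10}, 239--241 (2003).

\bibitem{RHLW2} R. Ranta, V. Louis-Dorr, C. Heinrich, D. Wolf: Iterative wavelet-based denoising methods and robust outlier detection. {\it IEEE Signal Process. Lett.} {\bf 12}, 557--560 (2005).

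\end{thebibliography}

\end{document}
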